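\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\den}{D}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\NE}{NE}

\begin{document}
\title[A converse to multiplayer minimax]{Semidefinite network games: spectrahedra of equilibria and a converse to multiplayer minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a semidefinite network game, each node of a graph chooses a density matrix and uses it in a bilinear game with every neighbor. Ickstadt, Theobald, Tsigaridas and Varvitsiotis proved that in the zero-sum case the Nash equilibria form a projection of a spectrahedron. We remove the projection, and we determine all games for which the conclusion holds whatever linear terms in their own strategies the players receive in addition. These games are assembled, along cut vertices and cuts of rank one, from rescaled zero-sum games and from games described by a column sufficient matrix. They include games that are not monotone under any rescaling. If every edge has rank at least two, or if the graph is a forest, then strategic equivalence to a zero-sum game is necessary as well as sufficient. This converse is false for polymatrix games. Under a similar nondegeneracy assumption, pairwise interaction is necessary too.
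\end{abstract}

\maketitle

\section{Introduction}

The Nash equilibria of a game can form a complicated semialgebraic set. The minimax theorem identifies a case in which they form a convex set, and this case extends to networks. Cai, Candogan, Daskalakis and Papadimitriou \cite{CCDP}, following work of Br\`egman and Fokin, describe the equilibria of a zero-sum polymatrix game by a linear program. In \emph{semidefinite games}, density matrices take the place of probability vectors. Ickstadt, Theobald and Tsigaridas \cite[Theorem 4.1]{ITT} show that the optimal strategies of a two-player zero-sum semidefinite game form spectrahedra. For zero-sum semidefinite games on a network, Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{ITTV} prove that the equilibrium set is a projection of a spectrahedron. This is the theorem that we improve.

Related work treats no-regret learning in these games \cite{LPSV}, their equivalence with semidefinite programming \cite{EITT}, and Lemke--Howson paths for two players \cite{LH}. Convexity of the equilibrium set is also known for games that are strategically equivalent to zero-sum games \cite{MV,HR}, and it follows from monotonicity with weights as in \cite{Rosen}. For network games these conditions all describe one class, which we call \emph{balanced}.

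A second line of work asks for necessary conditions. Cottle, Pang and Venkateswaran \cite{CPV} prove that a linear complementarity problem has a convex solution set for every right-hand side exactly when its matrix is column sufficient. The semidefinite counterpart, due to Gowda and Song \cite{GS}, is cross commutativity. That condition refers to all pairs of solutions for all right-hand sides, and it does not reveal the structure of the operator. Blockwise sign conditions serve as sufficient conditions in the work of Chen and Qi \cite{CQ}. So and Ma \cite{SM} relate a sign condition of this kind to the stability of learning in games.

In a game, the analogue of the right-hand side is a \emph{tilt}, which gives every player an additional payoff that is linear in her own strategy. The theorem of \cite{ITTV} applies to all tilts of a zero-sum game. We call a game \emph{robustly convex} if all its tilts have convex equilibrium sets. No hypothesis on the interactions alone can extend the theorem beyond this class. The table places our results.

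\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & Zero-sum networks & Exact condition for convexity\\
\hline
Polyhedral setting & \cite{CCDP} & \cite{CPV} (over the orthant)\\
\hline
Density matrices & \cite{ITTV} & This paper\\
\hline
\end{tabular}
\end{table}

We prove three results.
\begin{enumerate}
\item Whenever the equilibrium set of a semidefinite network game is convex, it is a spectrahedron. For zero-sum games we give a description without auxiliary variables (Theorem~\ref{th:spec}).
\item We classify the robustly convex semidefinite network games, with no genericity assumption. Every edge must be balanced, and every prime subnetwork must be balanced or be given by a column sufficient matrix (Theorem~\ref{th:main}). This is our main result. The class is strictly larger than the balanced one.
\item If all edges have rank at least two, then the balanced games are the only robustly convex ones (Theorem~\ref{th:converse}). This stays true when irreducible interactions of three or more players are allowed (Theorem~\ref{th:hyper}).
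\end{enumerate}
The necessity of these conditions comes from the curvature of the set of density matrices. It fails for simplices already with two players (Example~\ref{ex:classical}).

\section{Preliminaries}

\subsection{Linear algebra}
Hermitian matrices carry the trace inner product. Let $n\ge2$. We write $\den(\C^n)$ for the set of density matrices, $V$ for the real space of traceless Hermitian $n\times n$ matrices, and
\[
\cR=\{D\in V:\rank D\le2\}.
\]
The Toeplitz--Hausdorff theorem (see \cite{Watrous}) says that the set $\{(x^\dagger Ox,x^\dagger O'x):\|x\|=1\}$ is convex for all Hermitian $O,O'$. Equivalently, every value of an affine map $\den(\C^n)\to\R^2$ is attained at a matrix of rank one.

\begin{lemma}\label{le:ranktwo}
Let finitely many proper subspaces of $V$ be given, and let $f,g$ be linear forms on $V$.
\begin{enumerate}
\item[(a)] Some element of $\cR$ lies in none of the subspaces.
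\item[(b)] If $f,g$ are linearly independent, then $\cR$ contains a two-dimensional linear space that lies in none of the subspaces and on which $f,g$ are linearly independent.
\item[(c)] Every value of $(f,g)$ on $V$ is attained on $\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x,y\in\C^n$ put $\tau(x,y)=xu^\dagger+ux^\dagger$, where $u=\|x\|^2y-(x^\dagger y)x$. This real polynomial map takes values in $\cR$ and is real linear in $y$. For orthonormal $a,b$ we have $\tau(\frac{a+b}{\sqrt2},\frac{a-b}{\sqrt2})=aa^\dagger-bb^\dagger$, so its image spans $V$. Hence $h\circ\tau$ is a nonzero polynomial for every nonzero linear form $h$, which gives (a).

Let $f,g$ be independent. By the Toeplitz--Hausdorff theorem, the image of $x\mapsto(f,g)(xx^\dagger/\|x\|^2-\id/n)$ has interior points. By Sard's theorem, the derivative is surjective at some unit vector $x$. This derivative is $y\mapsto(f,g)(\tau(x,y))$. Thus
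\[
f(\tau(x,y))\,g(\tau(x,y'))-f(\tau(x,y'))\,g(\tau(x,y))
\]
is a nonzero polynomial. For generic $(x,y,y')$, the span of $\tau(x,y)$ and $\tau(x,y')$ satisfies (b). Statement (c) follows from (b) for independent forms and from (a) for dependent ones.
\end{proof}

We also use Rado's theorem \cite{Rado}: one can choose linearly independent representatives from finite sets of vectors $F_1,\dots,F_m$ if and only if, for every $k$, any $k$ of the sets together span a space of dimension at least $k$.

\subsection{Spectrahedra and column sufficient matrices}
A \emph{spectrahedron} is the solution set of a linear matrix inequality. A projection of a spectrahedron is called \emph{SDP-representable}. Such a set is convex, but need not be a spectrahedron. A real square matrix $M$ is \emph{column sufficient} \cite{CPV} if the inequalities $t_i(Mt)_i\le0$ for all $i$ imply $t_i(Mt)_i=0$ for all $i$.

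\section{The Model}

\subsection{Semidefinite network games and their tilts}
There are $N\ge2$ players. Player $i$ chooses $X_i\in\cX_i=\den(\C^{n_i})$, where $n_i\ge2$, and we put $\cX=\prod_i\cX_i$. As in \cite{ITTV}, her payoff is
\[
p_i(X)=\sum_{j\ne i}\ip{R_{ij}}{X_i\otimes X_j}=\ip{X_i}{\Phi_i(X)},
\qquad \Phi_i(X)=\sum_{j\ne i}\Phi_{ij}(X_j).
\]
The $R_{ij}$ are Hermitian and vanish for absent edges, and the $\Phi_{ij}$ are the corresponding linear maps between Hermitian matrices. The set $\NE(\Gamma)$ of Nash equilibria of such a game $\Gamma$ is nonempty \cite{Glicksberg}.

For Hermitian $H=(H_1,\dots,H_N)$, the \emph{tilt} $\Gamma_H$ has payoffs $p_i(X)+\ip{H_i}{X_i}$. It is again a semidefinite network game, since $H_i\otimes\id$ can be added to one $R_{ij}$. If $\Gamma$ is zero-sum, that is, $\sum_ip_i=0$ on $\cX$, then charging each term $\ip{H_i}{X_i}$ to another player makes $\Gamma_H$ zero-sum and changes no best response. We call $\Gamma$ \emph{robustly convex} if $\NE(\Gamma_H)$ is convex for all $H$.

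\subsection{Interaction systems}
A \emph{system} on a finite set $I$ consists of real Euclidean spaces $V_i$ and linear maps $A_{ij}\colon V_j\to V_i$ with $A_{ii}=0$. We view it as a block matrix $A$, with submatrices $A_{S,T}$ and \emph{subsystems} $A[S]=A_{S,S}$. For $D\in\bigoplus_iV_i$ we set
\[
q_i(D)=\ip{D_i}{(AD)_i}.
\]
The \emph{graph} of $A$ has an edge $ij$ whenever $A_{ij}\ne0$ or $A_{ji}\ne0$. The \emph{rank} of this edge is the larger of the ranks of the two maps.

In the \emph{interaction system} of a game, $V_i$ is the space of traceless Hermitian $n_i\times n_i$ matrices and $A_{ij}D_j$ is the traceless part of $\Phi_{ij}(D_j)$. We write $\cR_i\subseteq V_i$ for the matrices of rank at most two. All tilts of a game have the same interaction system.

We call a system
\begin{itemize}
\item \emph{reciprocal} if every edge is reciprocal, meaning that $A_{ji}=-c_{ij}A_{ij}^\top$ for some $c_{ij}>0$;
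\item \emph{balanced} if there are weights $\omega_i>0$ with $\omega_iA_{ij}=-\omega_jA_{ji}^\top$ for all $i,j$;
\item \emph{sufficient} if $q_i(D)\ge0$ for all $i$ implies $q_i(D)=0$ for all $i$;
\item \emph{scalar} if $\rank A_{i,I}\le1$ for all $i$.
\end{itemize}

A reciprocal system is balanced exactly when the product of the $c_{ij}$ along every cycle is one. Balance means $\sum_i\omega_iq_i=0$, so balanced systems are sufficient. For a game, it means that $\sum_i\omega_ip_i$ is affine on $\cX$. Thus a game is balanced exactly when it becomes zero-sum after multiplying each payoff by a positive constant and adding to it an affine function of the other players' strategies. The monotonicity condition $\sum_i\omega_iq_i\le0$ gives nothing more, because a semidefinite matrix with zero diagonal vanishes.

In a reciprocal scalar system there are unit vectors $O_i\in V_i$ with $A_{ij}D_j=m_{ij}\ip{O_j}{D_j}O_i$, so each player interacts through one observable. We call $M=(m_{ij})$ the \emph{coefficient matrix}. With $t_i=\ip{O_i}{D_i}$ we have $q_i(D)=t_i(Mt)_i$. Such a system is therefore sufficient exactly when $-M$ is column sufficient.

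The \emph{cut rank} of $T\subseteq I$ is
\[
\rho_I(T)=\max\{\rank A_{T,I\setminus T},\ \rank A_{I\setminus T,T}\}.
\]
In analogy with Cunningham's decomposition of graphs \cite{Cunningham}, a \emph{split} is a partition $I=S\sqcup T$ with $|S|,|T|\ge2$ and $\rho_I(T)\le1$. A system is \emph{prime} if it has at least three nodes, a $2$-connected graph and no split.

\begin{example}\label{ex:ring}
Divide the players into groups $I_1,\dots,I_r$, indexed cyclically, with $r\ge3$ odd. Inside each group, let an arbitrary zero-sum semidefinite network game be played. Fix nonzero $O_i\in V_i$ and $\gamma>1$, and put $t_k(X)=\sum_{i\in I_k}\ip{O_i}{X_i}$. Give player $i\in I_k$ the additional payoff
\[
\ip{O_i}{X_i}\,\bigl(t_{k-1}(X)-\gamma\,t_{k+1}(X)\bigr).
\]
One player from each group gives a cycle along which the product of the $c_{ij}$ is $\gamma^{\pm r}$. So the game is not balanced.

It is nevertheless sufficient. With $f_k=t_k(D)t_{k+1}(D)$ we have $\sum_{i\in I_k}q_i(D)=f_{k-1}-\gamma f_k$. If all $q_i(D)\ge0$, then $f_k\ge\gamma^rf_k$ and hence $f_k\le0$. If one $f_k$ were negative, all would be. This is impossible, since $r$ is odd and their product is a square. So all $f_k$ and all $q_i(D)$ vanish. By Theorem~\ref{th:main}, the equilibria of every tilt form a spectrahedron.
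\end{example}

\section{Nash equilibria as spectrahedra}

We start from the main theorem of \cite{ITTV}.

\begin{proposition}[\cite{ITTV}]\label{pr:old}
The Nash equilibria of a zero-sum semidefinite network game are the $X$-components of the optimal solutions of
\[
\min\Big\{\sum\nolimits_iw_i:\ X\in\cX,\ w_i\id\succeq\Phi_i(X)\text{ for all }i\Big\}.
\]
Hence they form an SDP-representable set.
\end{proposition}

For two players, the $w_i$ are constant on the optimal set, which is how \cite{ITT} avoids the projection. On a network, equilibrium payoffs need not be constant \cite{CCDP}. We show that they are affine. The following lemma is the form that the cross complementarity criterion of \cite{CPV,GS} takes for games.

\begin{lemma}\label{le:segment}
Let $X,Y\in\NE(\Gamma)$. Then $q_i(X-Y)\ge0$ for all $i$. The segment from $X$ to $Y$ lies in $\NE(\Gamma)$ if and only if $q_i(X-Y)=0$ for all $i$. In that case each $Y_i$ is a best response to $X$.
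\end{lemma}

\begin{proof}
We have $q_i(X-Y)=\ip{X_i-Y_i}{\Phi_i(X)}+\ip{Y_i-X_i}{\Phi_i(Y)}$, and both terms are nonnegative. If they vanish for all $i$, then $X_i$ and $Y_i$ are best responses to both $X$ and $Y$, hence to all points of the segment. So the segment consists of equilibria. Conversely, if an inner point $Z$ of the segment is an equilibrium, then both $X_i$ and $Y_i$ are best responses to $Z$, and $\ip{X_i-Y_i}{\Phi_i(Z)}=0$. Subtracting these equations for two inner points gives $q_i(X-Y)=0$.
\end{proof}

\begin{theorem}\label{th:spec}
Let $\Gamma$ be a semidefinite network game and $X^*\in\NE(\Gamma)$.
\begin{enumerate}
\item[(a)] If $\NE(\Gamma)$ is convex, then it is the spectrahedron of all $X\in\cX\cap\aff\NE(\Gamma)$ with
\begin{equation}\label{eq:lmi}
\Phi_i(X)\preceq\ip{X_i^*}{\Phi_i(X)}\,\id\qquad\text{for all }i.
\end{equation}
\item[(b)] If $\Gamma$ is balanced with weights $\omega$, then $\NE(\Gamma)$ is the spectrahedron of all $X\in\cX$ that satisfy \eqref{eq:lmi} and $\ip{X_i-X_i^*}{\Phi_i(X^*)}=0$ for all $i$. The equilibria are also the $X$-components of the optimal solutions of the semidefinite program
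\[
\min\Big\{\sum\nolimits_i\omega_i(w_i-p_i(X)):\ X\in\cX,\ w_i\id\succeq\Phi_i(X)\text{ for all }i\Big\}.
\]
\end{enumerate}
\end{theorem}

For zero-sum games, the last statement is Proposition~\ref{pr:old}.

\begin{proof}
Put $g_i(X)=\ip{X_i-X_i^*}{\Phi_i(X)}$. Condition \eqref{eq:lmi} says that each $X_i^*$ is a best response to $X$. Under this condition $g_i(X)\le0$, and $X$ is an equilibrium exactly when all $g_i(X)$ vanish.

(a) By Lemma~\ref{le:segment}, every equilibrium satisfies \eqref{eq:lmi}. The polynomials $g_i$ thus vanish on the convex set $\NE(\Gamma)$, and hence on its affine hull. This proves both inclusions.

(b) Since $\sum_i\omega_iq_i=0$, Lemma~\ref{le:segment} shows that $\NE(\Gamma)$ is convex and that every equilibrium satisfies the stated conditions. Conversely, these conditions give $q_i(X-X^*)=g_i(X)\le0$. The weighted sum of these numbers is zero, so each is zero.

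The objective of the program is affine and nonnegative on the feasible set. It vanishes exactly when $X$ is an equilibrium with payoff vector $w$, and such a pair exists.
\end{proof}

\section{Classification of robustly convex games}

\subsection{Tilts with nonconvex equilibrium sets}
We first show that a direction of rank two can be realized as the difference of two best responses, subject only to a sign condition.

\begin{lemma}\label{le:realize}
Let $D\in\cR$ and $E\in V$ satisfy $D=0$, $E=0$ or $\ip DE>0$. For all sufficiently small $t>0$ there are a Hermitian matrix $G$ and density matrices $X^+,X^-$ such that $X^+-X^-=tD$ and $X^\pm$ maximizes $\ip{G\pm\frac t2E}{\cdot}$ over $\den(\C^n)$.

Suppose that $\ip DE>0$ and that $D$ does not commute with the compression of $E$ to the range of $D$. Then one value of $t$ works on a whole neighborhood of $E$, and $X^\pm$ can be chosen continuously there.
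\end{lemma}

\begin{proof}
If $E=0$, take $G=0$ and $X^\pm=\id/n\pm tD/2$. If $D=0$, take a unit eigenvector $x$ of $E$, and let $X^\pm=xx^\dagger$ and $G=\Lambda xx^\dagger$ with $\Lambda$ large.

Now let $\ip DE>0$ and let $U$ be the range of $D$. Write $\sigma_x,\sigma_z$ for the real Pauli matrices. Choose an orthonormal basis of $U$ in which $D=\delta\sigma_z$ with $\delta>0$. After changing the phase of the second basis vector, the traceless part of the compression of $E$ to $U$ is $\xi\sigma_x+\zeta\sigma_z$ with $\xi\ge0$. Here $\zeta>0$, since $\ip DE=2\delta\zeta$. Put
\[
s=t\delta,\qquad c=\sqrt{1-s^2},\qquad \alpha_\pm=\tfrac12(\zeta/\delta\pm t\xi/c).
\]
For small $t$ both $\alpha_\pm$ are positive. The matrices $X^\pm=\frac12(\id_U+c\sigma_x\pm s\sigma_z)$ project onto linearly independent unit vectors $x^\pm\in U$, and $X^+-X^-=tD$.

We define $G$ in blocks with respect to $U\oplus U^\perp$. Let $G_{11}$ be the mean of the two matrices $\alpha_\pm(c\sigma_x\pm s\sigma_z)$. Their difference is $t(\xi\sigma_x+\zeta\sigma_z)$, so they are the traceless parts of $G_{11}\pm\frac t2E_{11}$. Thus $x^\pm$ is the top eigenvector of this block, with eigenvalue gap $2\alpha_\pm$. Define $G_{21}$ on the basis $x^+,x^-$ by $(G_{21}\pm\frac t2E_{21})x^\pm=0$. Then $x^\pm$ is an eigenvector of $G\pm\frac t2E$. If $G_{22}=-\Lambda\id$ with $\Lambda$ large, its eigenvalue is the largest one.

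The additional hypothesis says that $\xi>0$. In that case the phase chosen above depends continuously on $E$, and the inequalities $\alpha_\pm>0$ persist nearby.
\end{proof}

A \emph{witness} for a game is a vector $D\in\prod_i\cR_i$ such that every $i$ satisfies
\[
D_i=0\qquad\text{or}\qquad(AD)_i=0\qquad\text{or}\qquad q_i(D)>0,
\]
and the last alternative occurs at least once.

\begin{lemma}\label{le:witness}
A robustly convex game has no witness, and its interaction system is reciprocal.
\end{lemma}

The second assertion resembles the description of strictly competitive bimatrix games in \cite{ADP}.

\begin{proof}
Let $D$ be a witness. Apply Lemma~\ref{le:realize} to all pairs $(D_i,(AD)_i)$ with a common $t$, and put $H_i=G_i-\frac12(\Phi_i(X^+)+\Phi_i(X^-))$. Then $\Phi_i(X^\pm)+H_i$ differs from $G_i\pm\frac t2(AD)_i$ by a multiple of $\id$. So $X^+$ and $X^-$ are equilibria of $\Gamma_H$. Some $q_i(X^+-X^-)$ is positive, and by Lemma~\ref{le:segment} the set $\NE(\Gamma_H)$ is not convex.

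For an edge $ij$, consider the bilinear forms $a=\ip{D_i}{A_{ij}D_j}$ and $b=\ip{D_j}{A_{ji}D_i}$. By two applications of Lemma~\ref{le:ranktwo}(c), every value of $(a,b)$ is attained on $\cR_i\times\cR_j$. If one form were identically zero, or if $ab>0$ somewhere, we would obtain a witness supported on $\{i,j\}$, after a sign change of $D_i$ if necessary. So both forms are nonzero and $ab\le0$.

Two linear forms with a nonpositive product are linearly dependent. Therefore, where $a\ne0$, the ratio $b/a$ depends on neither $D_i$ nor $D_j$. Thus $b=-ca$ on an open set, hence everywhere, and $c>0$.
\end{proof}

\subsection{Rigidity of prime systems}
Our aim is to show that a single player with two independent observables forces a whole prime system to be balanced.

Call a system \emph{rooted} if one node $v$ has $V_v=\R^2$ and all others have $V_i=\R$. We write $e,e'$ for the two coordinate vectors at $v$, and $e_i$ for the coordinate vector at $i\ne v$. Call a vector $D\ne0$ \emph{positive} if $q_i(D)>0$ whenever $D_i\ne0$. The absence of positive vectors passes to subsystems. Multiplying the block rows by positive weights affects neither this property nor cut ranks, reciprocity or balance. We may therefore always scale a balanced subsystem so that it is skew-symmetric.

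The first half of the next proof is a linear case of Tutte's linking theorem \cite{Tutte}.

\begin{lemma}\label{le:link}
Let $K$ be a skew-symmetric rooted system on $W$, and let $L$ be a matrix with the same rows and two columns. Suppose that $\rank[K_{S,T}\ L_S]\ge2$ for every partition $W=S\sqcup T$ with $v\in S$, including $T=\emptyset$. Then for all $x,y\in\R^2$ with $\ip xy>0$ there is a vector $D$ with $L^\top D=y$ such that $\ip{D_i}{(KD+Lx)_i}>0$ whenever $D_i\ne0$.
\end{lemma}

\begin{proof}
Let $U=W\setminus\{v\}$, and let $B$ be the square matrix obtained by placing $L^\top$ above $K_{U,W}$. Form two singleton sets from the two columns of $B$ at $v$. For each $j\in U$, form the set consisting of column $j$ of $B$ and the unit vector of row $j$.

Take $r$ of the singletons and the sets indexed by $J\subseteq U$. With $S=J\cup\{v\}$ and $T=U\setminus J$, their span has dimension at least
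\[
|J|+\rank\begin{pmatrix}L_S^\top\\K_{T,S}\end{pmatrix}-(2-r)\ \ge\ |J|+r.
\]
By Rado's theorem there are independent representatives. Let $C$ be the set of those $j\in U$ that are represented by their column. The submatrix of $B$ with columns $C\cup\{v\}$, and with the two top rows and the rows $C$, is then nonsingular. Hence, for small $\varepsilon\ge0$, the equations
\[
L^\top D=y,\qquad (KD+Lx)_j=\varepsilon D_j\quad(j\in C),\qquad D_j=0\quad(j\in U\setminus C)
\]
have a solution that is continuous in $\varepsilon$. Skew-symmetry gives $\ip D{KD+Lx}=\ip xy$, and so
\[
\ip{D_v}{(KD+Lx)_v}=\ip xy-\varepsilon\|D_C\|^2 .
\]
Every sufficiently small $\varepsilon>0$ yields the required vector.
\end{proof}

\begin{lemma}\label{le:one}
Let $A$ be a rooted system on $W\sqcup\{z\}$ without a positive vector, where $v\in W$ and $K=A[W]$ is skew-symmetric. Put $a=A_{W,z}$ and $b=-A_{z,W}^\top$. Then $\rank[K_{S,T}\ a_S\ b_S]\le1$ for some partition $W=S\sqcup T$ with $v\in S$.
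\end{lemma}

\begin{proof}
Otherwise apply Lemma~\ref{le:link} with $L=[a\ b]$, $x=(1,0)$ and $y=(1,-1)$, and extend the resulting vector by $D_z=1$. Then $q_z(D)=-b^\top D_W=1$, so $D$ is positive.
\end{proof}

\begin{lemma}\label{le:cycle}
Let $A$ be a rooted system without a positive vector. Suppose that its graph consists of a cycle $v,z_1,\dots,z_r,v$ with $r\ge2$, possibly a node $w$ adjacent exactly to $v$ and $z_1$, and possibly a node $w'$ adjacent exactly to $v$ and $z_r$. Suppose that $A_{vz_1},A_{vw}\in\R e$ and $A_{vz_r},A_{vw'}\in\R e'$. Suppose finally that all edges are reciprocal, except possibly one edge $z_kz_{k+1}$. Then $A$ is balanced.
\end{lemma}

\begin{proof}
If there is no exceptional edge, let $k=1$. Deleting $z=z_k$ from the cycle leaves a reciprocal path, which we scale to a skew-symmetric system $K$. Its coordinates form two disjoint chains, $e,e_{z_1},\dots,e_{z_{k-1}}$ and $e',e_{z_r},\dots,e_{z_{k+1}}$. The vectors $a,b$ of Lemma~\ref{le:one} lie in the plane spanned by the last members of the two chains.

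Suppose that they span this plane, and take any partition $(S,T)$ with $v\in S$. Each chain supports a nonzero vector in the column space of $[K_{S,T}\ a_S\ b_S]$. If the chain lies in $S$, take its last member. Otherwise take the column of its first node in $T$. So the rank is always at least two, contrary to Lemma~\ref{le:one}. Thus $a,b$ are dependent. One edge of the cycle at $z$ is reciprocal, so $b=ca$ with $c>0$, and the cycle is balanced.

Now scale the whole cycle to a skew-symmetric system $K$ and take $z=w$. Then $a,b$ lie in the plane spanned by $e$ and $e_{z_1}$. If they span it, then for every partition the column space contains $e$ and a vector independent of $e$. The latter is $e_{z_1}$ if $T=\emptyset$, and otherwise the column of the last $z_j$ in $T$. This again contradicts Lemma~\ref{le:one}. So $b=ca$ with $c>0$, and the weights extend to $w$. They extend to $w'$ in the same way, and $w,w'$ are not adjacent.
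\end{proof}

In a rooted system, call a set $W\ni v$ \emph{linked} if the graph of $A[W]$ is connected and $\rho_W(T)\ge2$ for all $T\subseteq W\setminus\{v\}$ with $|T|\ge2$.

\begin{proposition}\label{pr:rigid}
Let $A$ be a reciprocal rooted system on $I$ without a positive vector. If $I$ is linked, then $A$ is balanced.
\end{proposition}

We enlarge a balanced subsystem by one node or one ear at a time. The ears play the role of Geelen's blocking sequences \cite{Geelen}.

\begin{proof}
The set $\{v\}$ is linked and balanced. Let $W$ be a maximal set with both properties, and suppose that $W\ne I$. Scale so that $K=A[W]$ is skew-symmetric. For $w\in W\setminus\{v\}$, let $k_w$ be column $w$ of $K$, and let $\Pi_w$ be the span of $e_w$ and $k_w$. Connectedness gives $k_w\ne0$. For $w\ne w'$, the inequality $\rho_W(\{w,w'\})\ge2$ gives $\Pi_w\cap\Pi_{w'}=0$.

Let $Z$ be the set of nodes outside $W$ with a neighbor in $W$, and let $Z_0=I\setminus(W\cup Z)$. For $z\in Z$ put $a_z=A_{W,z}$ and $b_z=-A_{z,W}^\top$. Both vectors are nonzero.

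\smallskip
\emph{Step 1: For each $z\in Z$ there is a unique $\pi(z)\in W\setminus\{v\}$ with $a_z,b_z\in\Pi_{\pi(z)}$.}
Uniqueness is clear. Suppose that no such node exists. Then every pair $\{w,z\}$ with $w\in W\setminus\{v\}$ has cut rank at least two in $W\cup\{z\}$. All other relevant sets contain two nodes of $W$, so $W\cup\{z\}$ is linked.

Consider the partition given by Lemma~\ref{le:one}. The case $|T|\ge2$ is impossible because $W$ is linked, and $T=\{w\}$ would give $a_z,b_z\in\Pi_w$. So $T=\emptyset$ and $a_z,b_z$ are dependent. By reciprocity $b_z=ca_z$ with $c>0$. Thus $W\cup\{z\}$ is balanced, contrary to maximality.

For $z\in Z$ and $w=\pi(z)$, write $a_z\equiv\lambda_zk_w$ and $b_z\equiv\mu_zk_w$ modulo $e_w$. By reciprocity, either $\lambda_z\mu_z>0$, or $\lambda_z=\mu_z=0$ and $z$ is adjacent to $w$. For $w\in W$ put $\pi(w)=w$ and $\lambda_w=\mu_w=1$. For $s,t\in W\cup Z$ with $\pi(s)\ne\pi(t)$, define
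\[
\Delta_{st}=A_{st}-\mu_sK_{\pi(s)\pi(t)}\lambda_t .
\]
This vanishes if $s\in W$ or $t\in W$.

An \emph{ear} is a sequence $z=z_1,\dots,z_m=z'$ with $z,z'\in Z$ and $\pi(z)\ne\pi(z')$, of one of two types. Either $m=2$ and $(\Delta_{zz'},\Delta_{z'z})\ne0$, or $m\ge3$ and the sequence is a path with inner nodes in $Z_0$.

\smallskip
\emph{Step 2: There is an ear.}
Suppose not. Since $I$ is connected, we can pick $w\in\pi(Z)$. Let $T$ consist of $\pi^{-1}(w)$ and all components of the graph on $Z_0$ that have a neighbor in $\pi^{-1}(w)$. Then $|T|\ge2$ and $v\notin T$. No edge leaving $T$ has an end in $Z_0$, and all $\Delta_{st}$ vanish. So for $t\in T$ and $s\notin T$, the only nonzero entries across the cut have the form $A_{st}=(\mu_sK_{\pi(s)w})\lambda_t$ and $A_{ts}=\mu_t(K_{w\pi(s)}\lambda_s)$. Hence $\rho_I(T)\le1$, although $I$ is linked.

Fix a shortest ear, with node set $P$, and put $w=\pi(z)$ and $w'=\pi(z')$. If $m\ge3$, then $\Delta_{zz'}=\Delta_{z'z}=0$, and the only neighbors in $W\cup P$ of an inner node $z_j$ are $z_{j-1}$ and $z_{j+1}$.

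\smallskip
\emph{Step 3: The set $W\cup P$ is linked.}
It is connected. Suppose that $T\subseteq(W\cup P)\setminus\{v\}$ has $|T|\ge2$ and $\rho_{W\cup P}(T)\le1$. Then $|T\cap W|\le1$.

The set $T$ cannot contain both $z$ and $z'$. If $T\cap W=\emptyset$, this follows from the independence of $a_z$ and $a_{z'}$. If $T\cap W=\{u\}$, it would force both vectors into $\Pi_u$. By symmetry assume $z'\notin T$. Let $z_j$ be the last node of the ear in $T$.

Suppose that $j\ge2$. Then some other node $s\in T$ has a neighbor $r\notin T$ in $W\cup P$ that is not adjacent to $z_j$. Indeed, if $T$ contains a node of $W\cup\{z\}$, take $s\in T\cap W$ if possible and $s=z$ otherwise, together with a neighbor in $W$. If not, take the first node of the ear in $T$ and its predecessor. The submatrix with rows $r,z_{j+1}$ and columns $s,z_j$ is block triangular of rank two, a contradiction.

If $j=1$, then $T=\{w,z\}$. Column $z$ minus $\lambda_z$ times column $w$ vanishes on $W\setminus\{w\}$. So does row $z$ minus $\mu_z$ times row $w$. Their entries at $z_2$ are $\Delta_{z'z}$ and $\Delta_{zz'}$ if $m=2$, and $A_{z_2z}$ and $A_{zz_2}$ if $m\ge3$. At least one of the two is nonzero. Since $k_w\ne0$, the cut rank is two, again a contradiction.

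\smallskip
\emph{Step 4: The set $W\cup P$ is balanced.}
Put $W'=W\setminus\{w,w'\}$, $Q=P\cup\{w,w'\}$, $L=K_{W',\{w,w'\}}$ and $J=K[\{w,w'\}]$. For $s\in Q$ define vectors $\hat\lambda_s,\hat\mu_s\in\R^2$ by
\[
(\hat\lambda_s,\hat\mu_s)=
\begin{cases}
(\lambda_se,\ \mu_se)& s\in\{w,z\},\\
(\lambda_se',\ \mu_se')& s\in\{w',z'\},\\
(0,0)&\text{otherwise.}
\end{cases}
\]
Then $A_{W',s}=L\hat\lambda_s$ and $A_{s,W'}=-\hat\mu_s^\top L^\top$. We replace $W'$ by a single root, defining a rooted system $A^*$ on $\{v\}\cup Q$ through
\[
A^*_{vs}=\hat\lambda_s,\qquad A^*_{sv}=-\hat\mu_s^\top,\qquad A^*_{st}=A_{st}-\hat\mu_s^\top J\hat\lambda_t\qquad(s,t\in Q).
\]
Between $\{w,z\}$ and $\{w',z'\}$ its entries are the $\Delta_{st}$. Elsewhere on $Q$ they are those of $A$. Hence $A^*$ has the shape required in Lemma~\ref{le:cycle}. The cycle runs through $v$ and the ear. It includes $w$ exactly if $\lambda_z=0$, and $w'$ exactly if $\lambda_{z'}=0$. There is one further possibility: $w$ or $w'$ may be adjacent to $v$ alone. Such a node is attached by a reciprocal edge and does not affect balance.

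We claim that $A^*$ has no positive vector. Let $D^*=(y^*,D_Q)$ be one, and put $x=\sum_{s\in Q}\hat\lambda_sD_s$, so that $(A^*D^*)_v=x$. If $x=0$, then $y^*=0$, and $D_Q$ extended by zeros is positive for $A$.

If $x\ne0$, we may assume $\ip x{y^*}>0$, since $y^*=0$ can be replaced by a small positive multiple of $x$. Put $y=y^*+Jx$. Then $\ip xy>0$. For a partition $W'=S\sqcup T$ with $v\in S$, the matrix $[K_{S,T}\ L_S]$ has rank $\rho_W(T\cup\{w,w'\})\ge2$. So Lemma~\ref{le:link} applies to $K[W']$, $L$, $x$ and $y$, and provides a vector $D_{W'}$. For $D=(D_{W'},D_Q)$, extended by zeros, we get $(AD)_{W'}=K[W']D_{W'}+Lx$ and
\[
(AD)_s=-\hat\mu_s^\top y+\hat\mu_s^\top Jx+\sum_{t\in Q}A^*_{st}D_t=(A^*D^*)_s\qquad(s\in Q).
\]
Thus $D$ is positive for $A$. Both cases contradict the hypothesis, and the claim follows.

By Lemma~\ref{le:cycle}, the system $A^*$ has balancing weights $\omega$, which we normalize by $\omega_v=1$. Then $\omega_s\hat\mu_s=\hat\lambda_s$ for all $s\in Q$. Give all nodes of $W'$ weight one. We obtain $\omega_sA_{s,W'}=-A_{W',s}^\top$, and $\omega_sA_{st}=\omega_sA^*_{st}+\hat\lambda_s^\top J\hat\lambda_t$ is skew-symmetric in $s,t\in Q$. So $W\cup P$ is balanced.

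Steps 3 and 4 contradict the maximality of $W$.
\end{proof}

\begin{lemma}\label{le:prime}
In a robustly convex game, every prime subsystem $A[P]$ that is not scalar is balanced.
\end{lemma}

\begin{proof}
The system is reciprocal by Lemma~\ref{le:witness}. Choose $v\in P$ with $\rank A_{v,P}\ge2$. Since there is no split,
\begin{equation}\label{eq:cuts}
\rho_P(T)\ge2\qquad\text{for all }T\subseteq P\setminus\{v\}\text{ with }|T|\ge2 .
\end{equation}
One node at a time, we compress the system. We replace $V_v$ by a plane in $\cR_v$ and every other $V_i$ by a line in $\cR_i$, while preserving the graph and \eqref{eq:cuts}.

An edge at $i$ survives if the new space is not contained in a certain proper subspace of $V_i$. Next, consider a block $B$ of rank at least two across a cut in \eqref{eq:cuts}. Let $Y$ be the side containing $i$, and transpose if necessary so that $Y$ indexes the columns. Suppose that $|Y|\ge2$. By $2$-connectedness and reciprocity, the part $B'$ of $B$ belonging to $Y\setminus\{i\}$ is nonzero. If $\rank B'\ge2$, there is nothing to preserve. If $\rank B'=1$, it is enough that the new space is not contained in the proper subspace $\{u\in V_i:B_iu\in\operatorname{range}B'\}$.

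The only remaining case is $Y=\{v\}$. There we need two independent linear forms on $V_v$ to remain independent. Lemma~\ref{le:ranktwo} provides a line or plane that meets all these requirements.

The final system is rooted, reciprocal and linked. A positive vector, extended by zeros, would be a witness for the game. So the final system is balanced by Lemma~\ref{le:witness} and Proposition~\ref{pr:rigid}. It has the same graph and the same constants $c_{ij}$ as $A[P]$, which is therefore balanced too.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{th:main}
For a semidefinite network game $\Gamma$ with interaction system $A$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\NE(\Gamma_H)$ is convex for every tilt $H$.
\item[(b)] $\NE(\Gamma_H)$ is SDP-representable for every tilt $H$.
\item[(c)] $\NE(\Gamma_H)$ is a spectrahedron for every tilt $H$.
\item[(d)] $A$ is sufficient.
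\item[(e)] $A$ is reciprocal, and every prime subsystem is balanced or is scalar with a coefficient matrix $M$ for which $-M$ is column sufficient.
\end{enumerate}
\end{theorem}

Zero-sum games satisfy (e). Thus the implication from (e) to (c) weakens the hypothesis and strengthens the conclusion of the representability statement in Proposition~\ref{pr:old}. The implication from (a) to (e) shows that the hypothesis on the interactions cannot be weakened further.

\begin{proof}
Theorem~\ref{th:spec}(a) shows that (a), (b) and (c) are equivalent. Lemma~\ref{le:segment} shows that (d) implies (a).

Assume (a). By Lemmas~\ref{le:witness} and~\ref{le:prime}, it remains to consider a scalar prime subsystem $A[P]$. If $-M$ is not column sufficient, there is $t\in\R^P$ with all $t_i(Mt)_i\ge0$ and one of these products positive. Choose $D_i\in\cR_i$ with $\ip{O_i}{D_i}=t_i$ for $i\in P$, taking $D_i=0$ if $t_i=0$ or $i\notin P$. Since $(AD)_i=(Mt)_iO_i$ for $i\in P$, this is a witness, contrary to Lemma~\ref{le:witness}. So (e) holds.

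We prove that (e) implies (d) by induction on the number of nodes. Condition (e) passes to subsystems, so all proper subsystems are sufficient. The claim is clear if $A$ has at most two nodes, is disconnected or is prime. Otherwise $A$ is connected and has a cut vertex or a split. Let $D$ satisfy $q_i(D)\ge0$ for all $i$.

Let $j$ be a cut vertex separating $S$ from $T$. Then $q_j(D)=q_j^S+q_j^T$, where the summands are computed in $A[S\cup\{j\}]$ and $A[T\cup\{j\}]$. One of them, say $q_j^S$, is nonnegative. Sufficiency of the first subsystem gives $q_j^S=0$ and $q_i(D)=0$ on $S$. Then $q_j^T\ge0$, and sufficiency of the second subsystem gives the remaining equalities.

Let $(S,T)$ be a split, and let $ij$ be an edge with $i\in S$ and $j\in T$. Write $A_{S,T}=\alpha\beta^\top$ and $A_{T,S}=-\tilde\beta\tilde\alpha^\top$. By reciprocity we may normalize so that $\tilde\alpha_i=\alpha_i\ne0$ and $\tilde\beta_j=c_{ij}\beta_j\ne0$. Put $x=\ip{\tilde\alpha}{D_S}$ and $y=\ip\beta{D_T}$. Choose $D'_j$ and $D'_i$ with $\ip{\beta_j}{D'_j}=y$ and $\ip{\alpha_i}{D'_i}=x$.

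In $A[S\cup\{j\}]$, the vector $(D_S,D'_j)$ has the values $q_k(D)$ at $k\in S$ and the value $-c_{ij}xy$ at $j$. In $A[T\cup\{i\}]$, the vector $(D_T,D'_i)$ has the values $q_k(D)$ at $k\in T$ and the value $xy$ at $i$. In one of the two subsystems all values are nonnegative, so $xy=0$. Then all values are nonnegative in both, and all $q_k(D)$ vanish.
\end{proof}

\section{Recognizing robust convexity and the connection to general semidefinite games}

The unbalanced games in Theorem~\ref{th:main} all contain a cycle on which each player uses a single observable. Without such cycles, Proposition~\ref{pr:old} has an exact converse.

\begin{theorem}\label{th:converse}
Suppose that no chordless cycle of the interaction graph carries a scalar subsystem. This holds if every edge has rank at least two, and it holds for forests. Then the game is robustly convex if and only if it is balanced.
\end{theorem}

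Balance is a linear feasibility problem in the weights. So for these games with rational data, robust convexity can be decided in polynomial time. When it holds, the semidefinite program in Theorem~\ref{th:spec}(b) gives all equilibria.

\begin{proof}
Balanced games are sufficient and hence robustly convex. Conversely, assume (e) of Theorem~\ref{th:main} and consider a chordless cycle. Suppose that it has a split. The edges across the split form a complete bipartite graph, which has at least two nodes on each side by $2$-connectedness. The cycle then has length four and all its edges cross the split. So it is scalar, contrary to the hypothesis.

Thus every chordless cycle is prime, and hence balanced. A chord expresses the product of the $c_{ij}$ along a cycle as the product of those along two shorter cycles. By induction all these products are one.
\end{proof}

\begin{example}\label{ex:classical}
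The converse fails for polymatrix games, even on a single edge. Let one player choose a probability $t\in[0,1]$ and the other a probability vector $y\in\R^3$. Let the payoffs be $t\,\alpha^\top y$ and $-t\,\beta^\top y$, where $\alpha=(0,1,2)$ and $\beta=(0,1,3)$. These vectors are not proportional modulo constants, so the game is not balanced.

Add arbitrary linear terms in the players' own strategies, and take equilibria $(t,y)$ and $(t',y')$ with $t>t'$. If $y_k>0$ and $y'_l>0$, then optimality for the second player gives $\beta_k\le\beta_l$, and hence $\alpha_k\le\alpha_l$. Optimality for the first player gives $\alpha^\top y\ge\alpha^\top y'$. Therefore $y=y'$. So any two equilibria agree in one component, and the equilibrium set is convex.

The diagonal embedding of this game as a semidefinite game is not reciprocal. By Lemma~\ref{le:witness}, some Hermitian tilt of it has a nonconvex equilibrium set.
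\end{example}

Finally, we drop the assumption that interactions are pairwise. Let $\mathcal E$ be a family of sets of players, each of size at least two, and consider the payoffs
\begin{equation}\label{eq:hyper}
p_i(X)=\sum_{S\in\mathcal E,\ i\in S}\Big\langle R_{i,S},\bigotimes_{j\in S}X_j\Big\rangle=\ip{X_i}{\Phi_i(X)}
\end{equation}
with Hermitian $R_{i,S}$. Here $\Phi_i$ is affine in each $X_j$ and independent of $X_i$. Tilts and robust convexity are defined as before. Let $F_{i,S}$ be the multilinear form that $R_{i,S}$ induces on $\prod_{j\in S}V_j$.

\begin{theorem}\label{th:hyper}
Suppose that every $F_{i,S}$ is irreducible as a real polynomial, and in particular nonzero. Then the game \eqref{eq:hyper} is robustly convex if and only if all sets in $\mathcal E$ have size two and the resulting network game is balanced.
\end{theorem}

For $|S|=2$, irreducibility means rank at least two. For every $\mathcal E$, it holds for generic payoff matrices.

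\begin{proof}
By Theorem~\ref{th:converse}, it suffices to exclude sets of size at least three in a robustly convex game. For $i\ne j$, let $a$ and $b$ be the mixed second derivatives of $p_i$ and $p_j$ in directions $D_i\in V_i$ and $D_j\in V_j$. They are bilinear in $(D_i,D_j)$ and affine in each $X_k\in\cX_k$ with $k\ne i,j$. We first show that $ab\le0$ everywhere.

Suppose not. Apply Lemma~\ref{le:ranktwo}(c) and the Toeplitz--Hausdorff theorem to one variable at a time. This gives $a,b>0$ at some $D_i\in\cR_i$, $D_j\in\cR_j$ and projectors $X_k=Q_k$ of rank one. Fixing the $Q_k$ leaves a two-player game. Let $E_i^0$ and $E_j^0$ be the images of $D_j$ and $D_i$ under its interaction maps.

The matrix $E_i^0$ does not depend on $D_i$, and its compression to the range of $D_i$ is not a multiple of the identity. The same holds for $j$. After a small generic perturbation of $D_i,D_j$ that keeps their ranges, the second part of Lemma~\ref{le:realize} therefore applies to both pairs. We obtain $t>0$ and closed balls $B_i,B_j$ around $E_i^0,E_j^0$ on which $X_i^\pm,X_j^\pm$ are continuous functions, and on which $\ip{D_i}{E_i}>0$ and $\ip{D_j}{E_j}>0$.

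For $k\ne i,j$, let $C_k$ be a compact convex neighborhood of $Q_k$ in $\cX_k$, and put $H_k=\Lambda Q_k$. A point $(E_i,E_j,(X_k^+,X_k^-)_k)$ of $B_i\times B_j\times\prod_kC_k^2$ determines two profiles $X^\pm$. We map it to a new point as follows. For $l=i,j$, the new $E_l$ is the traceless part of $(\Phi_l(X^+)-\Phi_l(X^-))/t$. The new $X_k^\pm$ is the top eigenprojector of $\Phi_k(X^\pm)+H_k$.

If all $X_k^\pm=Q_k$, then the new $E_l$ equals $E_l^0$. So it lies in $B_l$ when the $C_k$ are small enough. Next choose $\Lambda$ so large that, for all $X\in\cX$, the top eigenvalue of $\Phi_k(X)+H_k$ is simple and its projector lies in $C_k$. The map is now a continuous self-map, and by Brouwer's theorem it has a fixed point.

At this point put $H_l=G_l-\frac12(\Phi_l(X^+)+\Phi_l(X^-))$ for $l=i,j$, with $G_l$ from Lemma~\ref{le:realize}. Then $X^\pm$ are equilibria of the tilt, and by robust convexity so is the segment between them. All best responses of a player $k\ne i,j$ have rank one, which forces $X_k^+=X_k^-$. Fixing these strategies leaves a two-player game with a segment of equilibria for which $q_i=t^2\ip{D_i}{E_i}>0$. This contradicts Lemma~\ref{le:segment}. Hence $ab\le0$.

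Now let $S\in\mathcal E$ have maximum size, take $i,j\in S$, and fix the strategies outside $S$. Then $a$ and $b$ are polynomials in $D_i$, $D_j$ and the traceless parts of the other strategies in $S$. They have degree $|S|$ and leading forms $F_{i,S}$ and $F_{j,S}$. In particular, $a$ is irreducible.

Choose a coordinate $s$ of $D_i$ that occurs in $a$, and write $a=sa_1+a_0$ and $b=sb_1+b_0$. Since $ab\le0$ for all real $s$, we have $a_1b_0=a_0b_1$ on an open set. Thus $a_1b=b_1a$ identically. As $a$ does not divide $a_1$, it divides $b$. Therefore $b=-ca$ and $F_{j,S}=-cF_{i,S}$ for a constant $c>0$. If $|S|\ge3$, we obtain three nonzero forms, any two of which are negative multiples of each other. This is impossible.
\end{proof}

\section{Conclusion}

The equilibria of a zero-sum semidefinite network game form a spectrahedron. The same holds under all tilts precisely for the games assembled from balanced pieces and column sufficient scalar pieces. For irreducible interactions, both hypotheses of the multiplayer minimax theorem are necessary: the interactions must be pairwise, and the game must be strategically equivalent to a zero-sum game.

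Two questions remain open. For the unbalanced games in Theorem~\ref{th:main}, our description needs one equilibrium and the affine hull of the equilibrium set, and we do not claim that these can be found in polynomial time. Moreover, our necessity proofs use complex density matrices through the Toeplitz--Hausdorff theorem, and we have not treated real symmetric ones.

\end{document}
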